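# Average-case Complexity of Teaching Large-Margin Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random linear dichotomy of $n$ points in $\mathbb R^d$ can be taught with $O(d)$ labels on average. We ask what happens when the target, and the learner's hypotheses, are restricted to dichotomies with margin at least $\gamma$. In generalization bounds, $1/\gamma^2$ takes the place of $d$. In average-case teaching it does not: the restriction makes the cost polynomial in $n$. In fixed dimension, the largest possible average is $n^{1-\Theta(1/d)}$. At a small fixed margin, it lies between $n^{1-O(\gamma^{2/3})}$ and $O(n^{1-\gamma^2})$, and as a function of the dimension it is $2^{\Theta(d)}$. The upper bounds in $n$ follow from a general theorem. Every class of VC dimension $d$ on $n$ points has average teaching complexity $O(n^{1-1/d})$, and this is tight for every fixed $d$. The fixed-margin lower bound uses point–line incidences over algebraic function fields.

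## 1 Introduction

We consider a teacher who must single out a target dichotomy of $n$ given points by revealing as few labels as possible. For linear dichotomies, each point is a hyperplane in the space of weight vectors, each label is a halfspace query, and the target is a region of the arrangement. Kumar, Singla, Yue and Chen (2020) showed that, in general position, a random region needs $\Theta(d)$ queries, although the worst region can need $n$. They deduced a bound of $O(d_\phi)$ for dichotomies separable by a feature map $\phi$ into $\mathbb R^{d_\phi}$, recovering a result of Cover (1965).

This bound is vacuous for kernel methods, where $d_\phi$ typically exceeds $n$. The usual remedy is to keep only the dichotomies with margin at least $\gamma$. They form a class of VC dimension at most $1/\gamma^2$, whatever the feature map.

*How many labels does it take to teach a random large-margin dichotomy?*

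One might expect a bound that depends on $\gamma$ alone, or at least that the $O(d)$ bound survives. Both expectations fail. No individual target becomes harder when hypotheses are removed. However, the margin condition can remove almost all of the easy targets while keeping the rivals of the hard ones.

| Hypothesis class | Largest average teaching complexity | Source |
|---|---|---|
| All linear dichotomies in $\mathbb R^d$ | $\Theta(d)$ | known |
| Any class of VC dimension $d$ (fixed) | $\Theta(n^{1-1/d})$ | Theorem 2 |
| Fixed dimension $d$, worst margin | $\Omega(n^{1-6/d})$, $O(n^{1-1/d})$ | Theorem 6, Corollary 3 |
| Small fixed margin $\gamma$, any dimension | $n^{1-O(\gamma^{2/3})}$, $O(n^{1-\gamma^2})$ | Theorem 7, Corollary 3 |
| Small fixed margin in $\mathbb R^d$, any $n$ | $2^{\Theta(d)}$ | Corollary 8 |

*Table 1: Where two entries appear, they are a lower and an upper bound.*

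Our contributions are as follows.

- We determine, up to a factor depending only on $d$, the largest average teaching complexity of a class of VC dimension $d$ (cf. §4).
- We show that large-margin dichotomies in $\mathbb R^d$ attain an exponent of the same form, even for points in general position (cf. §5.2).
- We show that an absolute constant margin already permits polynomial cost, with an exponent that tends to $1$ as $\gamma\to0$ (cf. §5.3).

## 2 Related Work

**Average-case teaching.** The model is that of Goldman and Kearns (1995). The $O(d)$ bound holds for every hyperplane arrangement (Fukuda et al., 1991) and for every shortest-path-closed class of VC dimension $d$ (Doliwa et al., 2014). Kuhlmann (1999) proved that the average is below $2$ at VC dimension $1$.

The closest work is that of Kushilevitz, Linial, Rabinovich and Saks (1996). They proved an upper bound of $O(\sqrt{|\mathcal C|})$ for every class $\mathcal C$, and matched it with the points and lines of a projective plane. That example has VC dimension $2$ and average $\Omega(\sqrt n)$. All our lower bounds build on its idea that a point must be distinguished from every line through it. Combined with Sauer's lemma, their upper bound gives $O(n^{d/2})$, which is trivial for $d\ge2$. We know of no earlier sublinear bound for any $d\geq 2$.

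**Teaching and VC dimension.** The *easiest* concept of a class can be taught with $O(d^2)$ labels (Hu et al., 2017). This was recently shown to be tight (see Benevides et al., 2026). These results govern recursive teaching, in which concepts are deleted once taught. They give no upper bound on the average in a fixed class.

**Margins and incidences.** Constant margin is closely tied to constant-cost randomized communication (Linial and Shraibman, 2009). Point–line incidence over the integers has been studied in that setting by Cheung et al. (2023), and Göös et al. (2026) proved that it has no constant-cost protocol. We use integer grids, in the style of Elekes (2002), only where the margin may be small. For constant margin we use function fields. The device of checking a product at many rational places comes from algebraic-geometry codes and from Chudnovsky and Chudnovsky (1988).

## 3 Teaching Large-Margin Dichotomies: A General Model

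**The teaching framework.** Let $\mathcal C$ be a nonempty class of $\pm1$ labelings of an $n$-element set $X$. We identify a labeling with its set of positive points. A *teaching set* for $c\in\mathcal C$ is a subset of $X$ that meets $c\triangle c'$ for every other $c'\in\mathcal C$. Write $\mathcal{TS}(\mathcal C,c)$ for a smallest one. The *average teaching complexity* is
$$\mathrm{ATC}(\mathcal C)=\frac1{|\mathcal C|}\sum_{c\in\mathcal C}|\mathcal{TS}(\mathcal C,c)|.$$

**Dichotomies with a margin.** A *pool* is a list $X=(x_1,\dots,x_n)$ of vectors of norm at most $1$ in $\mathbb R^d$, for example the images of data under a feature map. It is in *general position* if any $d$ or fewer of its vectors are linearly independent. For $\gamma>0$, let
$$\mathcal C_\gamma(X)=\bigl\{\sigma\in\{\pm1\}^n:\ \text{some } w \text{ with } \|w\|\le1 \text{ has } \sigma_i\langle w,x_i\rangle\ge\gamma \text{ for all } i\bigr\}.$$
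In the dual picture, these are the regions that still meet the unit ball after each hyperplane is thickened to the slab $|\langle w,x_i\rangle|<\gamma$. Our lower bounds concern this entire class.

## 4 Average-case Teaching Complexity

### 4.1 Excluding Supersets

Suppose the concepts are small sets. The teacher can reveal all positive points of the target, after which only its supersets remain. The next lemma bounds the total cost of excluding them. Write $\Phi_{r}(\Lambda)=\sum_{i\le r}\binom{\lfloor\Lambda\rfloor}{i}$.

**Lemma 1 (Key lemma).** *Let $\mathcal F\subseteq2^X$ have VC dimension at most $d$, where $d\ge1$. Let $\mathcal Y\subseteq\mathcal F$ consist of sets of size at most $\Lambda$, and let $S\subseteq X$. For $E\in\mathcal F$, put*
$$\mathcal N(E)=\{Y\in\mathcal Y:\ E\subseteq Y,\ (Y\setminus E)\cap S\ne\emptyset\}.$$
*Let $\tau(E)$ be the least size of a set meeting $Y\setminus E$ for every $Y\in\mathcal N(E)$. Then, for every real $T>0$,*
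$$\sum_{E\in\mathcal F}\tau(E)\le dT\,|\mathcal F|+\Bigl(1+\frac{2^{d-1}\Lambda|S|}{T^2}\Bigr)\Phi_{d-1}(\Lambda)\,|\mathcal Y|.$$

Sauer's lemma alone would give $\Phi_d(\Lambda)|\mathcal Y|$. To gain one in the exponent, we show that a hard concept is almost determined by $d-1$ of its points. The proof is in Appendix A.

### 4.2 Bound for Average Teaching Complexity: $\Theta(n^{1-1/d})$

The teacher first reveals $m$ random labels. From these, an optimal PAC learner predicts all but about $n/m$ labels, so the remaining concepts are small sets relative to its prediction. Applying Lemma 1 at a sequence of scales, we exclude the rivals with about $(n/m)^{d-1}$ further labels. The two costs balance at $m=n^{1-1/d}$.

**Theorem 2 (Main theorem).** *There is an absolute constant $C$ such that every class of VC dimension at most $d\ge1$ on $n$ points satisfies*
$$\mathrm{ATC}(\mathcal C)\le C\,n^{1-1/d}.$$
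*For each $d\ge2$ and all large $n$, some such class has $\mathrm{ATC}(\mathcal C)\ge\frac14(n/d)^{1-1/d}$.*

The case $d=1$ is Kuhlmann's. The rest is proved in Appendix B.

**Corollary 3.** *For every pool of $n$ points in $\mathbb R^d$ with $\mathcal C_\gamma(X)\neq\emptyset$,*
$$\mathrm{ATC}(\mathcal C_\gamma(X))\le\min\bigl\{Cn^{1-1/d},\ Cn^{1-\gamma^2},\ (1+1/\gamma)^d\bigr\}.$$

*Proof.* If $k$ pool points are shattered, they are linearly independent, so $k\le d$. Also $k\gamma\le\mathbb E\|\sum_i\sigma_ix_i\|\le\sqrt k$ for random signs on those points, so $k\le\gamma^{-2}$. Theorem 2 gives the first two bounds. Weight vectors of distinct dichotomies are at distance at least $2\gamma$. Comparing volumes gives $|\mathcal C_\gamma(X)|\le(1+1/\gamma)^d$, and one label per rival suffices. ∎

## 5 Large-Margin Dichotomies That Are Hard to Teach

### 5.1 Points, Parallel Lines and Linear Constraints

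In a projective plane, a point has about $\sqrt n$ lines through it. Shorter lines give it more rivals, but the lines then outnumber the points and dominate the average. We restore the balance by using tuples: $j$ arbitrary points compete with $j$ *parallel* lines.

Let a finite set $G$ have $M$ partitions, called *directions*, whose parts are called *lines*. We call this an *$(M,L)$-system* if:

1. lines from different directions share at most one point;
2. each direction has at most $2|G|/L-1$ lines;
3. at least half of the points lie on no one-point line.

A labeling of $[j]\times G$ is a tuple $(Z_1,\dots,Z_j)$ of subsets of $G$. Call it *basic* if all $Z_i$ are singletons, or all $Z_i$ are lines of one direction. Call it *reduced* if it arises from a basic tuple by emptying zero or more entries.

**Lemma 4.** *Consider an $(M,L)$-system with $M\le L^j$. If $\mathcal D$ contains every basic tuple and only reduced tuples, then $\mathrm{ATC}(\mathcal D)\ge M/(2\cdot4^j)$.*

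It is not enough to realize the basic tuples with a margin. The same features may realize many other dichotomies, which would dilute the average. We remove those with extra pool points that impose linear constraints on the weights.

Let $(f_p)_{p\in\mathcal P}$ and $(g_z)_{z\in\mathcal Z}$ be finite families of affine functions on $\mathbb R^D$. Suppose each has a coefficient vector, including its constant term, of norm at most $\Gamma$, where $\Gamma\geq1$. Given $B,\eta>0$, call a labeling $\sigma$ of $\mathcal P$:

- *exact* if some $v$ with $\|v\|^2\le B$ has $\sigma_pf_p(v)\ge1$ and $g_z(v)\ge0$ for all $p,z$;
- *approximate* if some $v$ has $\sigma_pf_p(v)\ge1-\eta$ and $g_z(v)\ge-\eta$ for all $p,z$.

**Lemma 5.** *Let $K\ge T\ge1$ be integers with $K^2\ge B$ and $\Gamma B/(KT)\le\eta$. Suppose an exact labeling exists. Let $0<\gamma\le1/(6\Gamma K)$ and $n>|\mathcal P|+T|\mathcal Z|$. Then there are a pool $X$ of $n$ points in general position in $\mathbb R^{D+1}$, and a class $\mathcal D$ containing every exact labeling and only approximate ones, with*
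$$\mathrm{ATC}(\mathcal C_\gamma(X))\ge\mathrm{ATC}(\mathcal D).$$

Both lemmas are proved in Appendix C.

### 5.2 Fixed Dimension

Take $G$ to be an integer grid. A point $p_i$ is the zero set of $\|p-p_i\|^2$, and a line is the zero set of $(y-ax-b_i)^2$. In a basic tuple, the $j$ polynomials share their quadratic part, so $3j+3$ parameters suffice. The parallelogram law then rules out the unwanted labelings (Appendix D).

**Theorem 6.** *For each $d\ge7$ there is $c_d>0$ such that, for all large $n$, some pool of $n$ points in general position in $\mathbb R^d$ and some $\gamma>0$ satisfy*
$$\mathrm{ATC}(\mathcal C_\gamma(X))\ge c_d\,n^{1-6/d}.$$

### 5.3 Fixed Margin

The margin in Theorem 6 shrinks with $n$. To keep it constant, we replace integers by functions on a curve over a fixed finite field. If $y\ne ax+b$, this inequality persists at most rational places. At each place a line has boundedly many points, so its indicator has bounded norm.

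The constraints that remove unwanted labelings now involve all pairs of points, which is too many to add to the pool. We split the places into $32$ groups and write each constraint as a sum of $32$ constraints from a much shorter list (Appendix E).

**Theorem 7.** *Let $\gamma_0=50^{-3}$ and $0<\gamma\le\gamma_0$. For all large $n$, there is a pool of $n$ points in general position, in dimension $O_\gamma(\log n)$, with*
$$\mathrm{ATC}(\mathcal C_\gamma(X))\ge n^{1-(\gamma/\gamma_0)^{2/3}}.$$

**Corollary 8.** *For fixed $\gamma\le\gamma_0$, the supremum of $\mathrm{ATC}(\mathcal C_\gamma(X))$ over pools in $\mathbb R^d$ is $2^{\Theta(d)}$.*

## 6 Discussion and Conclusion

The $O(d)$ bound for a random region depends on the small-margin regions being counted. Without them, linear dichotomies can be nearly as hard to teach as any class of the same VC dimension.

The exponent in Theorem 2 is exact. For margins, we have not determined the constant in $1-\Theta(1/d)$, nor the correct power of $\gamma$ between $2/3$ and $2$. We made no attempt to optimize $\gamma_0$, and the largest margin that permits polynomial cost remains open.

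## Appendix A. Excluding Supersets: Proof of Lemma 1

There is an injection $s$ on $\mathcal F$ with $s(E)\subseteq E$ and $|s(E)|\le d$. This is the shifting argument of Alon (1983) and Frankl (1983). A down-shift is injective, moves each set to a subset, and does not increase the VC dimension. Repeated shifts end at a downward-closed family, all of whose members are shattered.

Put $U(E)=S\cap\bigcup_{Y\in\mathcal N(E)}(Y\setminus E)$, so that $\tau(E)\le|U(E)|$. Call $E$ *hard* if $|U(E)|>dT$. Every other set contributes at most $dT$ to the sum.

**Assigning keys.** We give each hard $E$ a *key*, which is a subset of $E$ of size at most $d-1$. If $|s(E)|<d$, the key is $s(E)$.

For the other case, for each $J\subseteq X$ and $z\in S$, fix a pair $E_{J,z}\in\mathcal F$, $Y_{J,z}\in\mathcal Y$ with
$$J\subseteq E_{J,z}\subseteq Y_{J,z},\qquad z\in Y_{J,z}\setminus E_{J,z},$$
whenever such a pair exists. For a $(d-1)$-set $A$, let $R(A,z)$ be the union of the sets $Y_{J,z}$ defined for $J\subseteq A$. Then $|R(A,z)|\le2^{d-1}\Lambda$.

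Let $E$ be hard with $|s(E)|=d$, and let $z\in U(E)$. The pair exists for every $J\subseteq s(E)$, because $E$ and one of its supersets qualify. Suppose $Y_{J,z}\cap s(E)=J$ for all these $J$. Then $E_{J,z}$ and $Y_{J,z}$ have traces $J$ and $J\cup\{z\}$ on the $(d+1)$-set $s(E)\cup\{z\}$. That set would be shattered, which is impossible. Hence some $b\in s(E)$ satisfies
$$b\in R(s(E)\setminus\{b\},z).$$
Since $|U(E)|>dT$, a single $b$ does so for more than $T$ values of $z$. Give $E$ the key $s(E)\setminus\{b\}$.

For fixed $A$, at most $\Delta:=2^{d-1}\Lambda|S|/T$ points lie in $R(A,z)$ for more than $T$ values of $z\in S$. As $s$ is injective, each key is used by at most $1+\Delta$ hard sets.

**Choosing the points.** Split the hard sets with a given key into at most $1+\Delta/T$ groups, each of size at most $\lfloor T\rfloor+1$. For a hard $E$, choose one point of $E'\setminus E$ for each $E'\not\subseteq E$ in its group. This uses at most $T$ points. Say that $Y\in\mathcal N(E)$ *survives for $E$* if it contains none of them. One further point per survivor completes a set meeting every $Y\setminus E$.

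A set $Y$ survives for at most one member of each group. Indeed, suppose it survives for distinct members $E,E'$, named so that $E'\not\subseteq E$. The chosen point of $E'\setminus E$ lies in $Y\supseteq E'$, a contradiction.

Moreover, $Y$ can survive only in groups whose key it contains, and it contains at most $\Phi_{d-1}(\Lambda)$ keys. The total number of survivals is therefore at most $(1+\Delta/T)\Phi_{d-1}(\Lambda)|\mathcal Y|$. ∎

## Appendix B. Classes of Bounded VC Dimension: Proof of Theorem 2

### B.1 Upper Bound

We may assume $d\ge2$ and $|\mathcal C|\geq3$. We use the following result.

**Fact (Hanneke, 2016, proof of the main theorem).** *There is an absolute constant $c_0\ge2$ such that every class of VC dimension at most $d$ has a deterministic learning rule with the following property. For every distribution, target, sample size $m$ and $\lambda\ge0$, its error on an i.i.d. sample exceeds $c_0(d+\lambda)/m$ with probability at most $e^{-\lambda}$. Here the error is the probability of misclassifying a fresh point.*

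**Scales.** Put
$$m_0=\lceil(c_1n)^{1-1/d}\rceil,\qquad m_k=2^km_0,\qquad u_k=c_0n/m_k.$$
The quantity $(2^dd^3e^{2d})^{1/(d-1)}$ is bounded for $d\ge2$. So a large enough absolute constant $c_1$ ensures
$$2^dd^3e^{2d}(2u_0)^{d-1}\le m_0,\qquad n\le m_0^2.\tag{1}$$
It suffices to prove $\mathrm{ATC}(\mathcal C)=O(m_0)$ with an absolute constant. This is trivial if $m_0\ge n$. Otherwise, let $k^*$ be least with $m_{k^*}\ge n$. Then $u_k\ge1$ for $k\le k^*$.

Draw independent uniform points of $X$. For $k\le k^*$, let $S_k$ be the set of the first $m_k$ draws, and put $S_{k^*+1}=X$. Thus $|S_{k+1}|\le2m_k$.

Let $E_k(c)$ be the set of points that the rule misclassifies when trained on the first $m_k$ draws labeled by $c$. The Fact gives
$$\Pr\bigl[|E_k(c)|>(d+\lambda)u_k\bigr]\le e^{-\lambda},\qquad\mathbb E|E_k(c)|\le(d+1)u_k.\tag{2}$$

**The teaching set.** Fix $k\le k^*$ and partition $\mathcal C$ by the labels on $S_k$. Within one part, the rule returns a single hypothesis $\hat h$, and $E_k(c)=c\triangle\hat h$. These sets are therefore distinct and form a family $\mathcal F$ of VC dimension at most $d$.

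For each integer $t\ge1$, apply Lemma 1 to $\mathcal F$ with
$$\mathcal Y=\{Y\in\mathcal F:(t-1)du_k<|Y|\le tdu_k\},\quad\Lambda=tdu_k,\quad S=S_{k+1},\quad T=\frac{m_0}{d}2^{-(k+t)/3}.$$
Let $H_{k,t}(c)$ be a set attaining $\tau(E_k(c))$. We claim that
$$S_0\cup\bigcup_kE_k(c)\cup\bigcup_{k,t}H_{k,t}(c)$$
is a teaching set for $c$.

Let $c'\ne c$ agree with $c$ on $S_0$ and on every $E_k(c)$. Choose the largest $k$ for which they agree on $S_k$, so $k\le k^*$. They lie in the same part at scale $k$, and agreement on $E_k(c)$ gives $E_k(c)\subseteq E_k(c')$. Thus $c\triangle c'=E_k(c')\setminus E_k(c)$. This set meets $S_{k+1}$, so it meets some $H_{k,t}(c)$, as claimed.

**Its size.** By (1) and (2), the first two terms have expected size at most $m_0+2(d+1)u_0\le2m_0$.

By (2), a given concept has its error set in $\mathcal Y$ with probability at most $e^{-(t-2)d}$. Also,
$$\Phi_{d-1}(\Lambda)\le\bigl(e\Lambda/(d-1)\bigr)^{d-1}\le(2etu_k)^{d-1}.$$
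Using $ete^{-t}\le1$ and (1), we obtain
$$e^{-(t-2)d}\,\Phi_{d-1}(\Lambda)\le e^{2d}(2u_k)^{d-1}e^{-t}\le\frac{m_0\,2^{-(k+t)}}{2^dd^3}.$$
Since $\Lambda|S|\le2c_0tdn\le2c_0td\,m_0^2$, we also have
$$\frac{2^{d-1}\Lambda|S|}{T^2}\le2^dd^3c_0t\,2^{2(k+t)/3}.$$
Sum Lemma 1 over the parts and take expectations. This gives
$$\frac1{|\mathcal C|}\sum_c\mathbb E|H_{k,t}(c)|\le(2+c_0t)\,m_0\,2^{-(k+t)/3}.$$
The sum over $k\ge0$ and $t\ge1$ is $O(m_0)$. ∎

### B.2 Lower Bound

Choose a prime $q$ between $\frac12(n/d)^{1-1/d}$ and $(n/d)^{1-1/d}$, and put $L=\lceil(d-1)q^{1/(d-1)}\rceil$. For large $n$ we have $d\le L\le q$ and $Lq\le n$.

Fix $I\subseteq\mathbb F_q$ of size $L$. The domain is $I\times\mathbb F_q$, padded with unused points. The concepts are the $q^d$ graphs of polynomials of degree less than $d$, together with all their $(d-1)$-subsets.

A shattered $(d+1)$-set would lie in a graph. Any concept containing $d$ of its points must be that graph, so no trace has size $d$. Hence the VC dimension is at most $d$.

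There are $\binom L{d-1}q^{d-1}\ge q^d$ concepts of size $d-1$, so they make up at least half of the class. Each lies in $q$ graphs that are pairwise disjoint outside it, and therefore needs at least $q$ labels. The average is at least $q/2$. ∎

## Appendix C. The Two Reductions: Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Counting reduced tuples gives
$$|\mathcal D|\le(|G|+1)^j+M(2|G|/L)^j\le2(2|G|)^j.$$
At least $(|G|/2)^j$ tuples of singletons use only points that lie on no one-point line. For such a tuple, each direction supplies a rival, namely the tuple of lines through its points. These $M$ rivals differ from the target on pairwise disjoint nonempty sets. The target therefore needs at least $M$ labels. ∎

**Proof of Lemma 5.** Put $R=\sqrt{K^2+B}\le2K$. To an affine function $f(v)=b+\langle a,v\rangle$, associate the vector $\hat f=(b/K,a)$. Let $e=(1/K,0)$. Take the vectors
$$\hat f_p\ \ (p\in\mathcal P),\qquad e+\frac{t}{\Gamma R}\,\hat g_z\ \ (z\in\mathcal Z,\ 1\le t\le T),$$
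and add copies of $e$ until there are $n$ vectors. Call the vectors not indexed by $\mathcal P$ *anchors*.

All norms are at most $2\Gamma$. Multiplying by $\gamma R$ therefore gives a pool $X$ in the ball of radius $2/3$. A labeling $\sigma$ belongs to $\mathcal C_\gamma(X)$ exactly when some $w$ with $\|w\|\le R$ has $\sigma_x\langle w,x\rangle\ge1$ on all the unscaled vectors $x$.

For such a $w$, the inner product changes by at most $1$ at each step of the chain $e+t\hat g_z/(\Gamma R)$, $0\le t\le T$. It cannot jump across $(-1,1)$, so all anchors receive the same label. Let $\mathcal D$ consist of the restrictions to $\mathcal P$ of the labelings with positive anchors. Then $\mathcal C_\gamma(X)$ is the disjoint union of a copy of $\mathcal D$ and its negation. Hence $\mathrm{ATC}(\mathcal C_\gamma(X))\ge\mathrm{ATC}(\mathcal D)$.

An exact labeling lies in $\mathcal D$, with witness $w=(K,v)$.

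Conversely, write a witness for $\sigma\in\mathcal D$ as $w=\kappa(K,v)$, where $\kappa=\langle w,e\rangle$. Then $1\le\kappa\le R/K$, so $1/\kappa\ge1-B/(2K^2)$. It follows that $\sigma_pf_p(v)\ge1/\kappa\ge1-\eta$. The last anchor of each chain gives $1+Tg_z(v)/(\Gamma R)\ge1/\kappa$, and so
$$g_z(v)\ge-\frac{\Gamma RB}{2K^2T}\ge-\eta.$$
Thus $\sigma$ is approximate.

It remains to achieve general position. The best margin of each labeling is a continuous, positively homogeneous function of the pool. Dilating the pool very slightly preserves the class and leaves no labeling with best margin exactly $\gamma$. A sufficiently small generic perturbation then preserves the class as well. ∎

## Appendix D. Fixed Dimension: Proof of Theorem 6

Let $j=\lfloor(d-4)/3\rfloor$. For an integer $L\ge2$, put $M=L^j$, $N=LM$ and
$$G=\{0,\dots,L-1\}\times\{-2N,\dots,2N\}.$$
For $a\in[M]$, the lines of direction $a$ are the nonempty level sets of $y-ax$. There are at most $5N+1$ of them, and a point with $|y|\le N$ lies on no one-point line. So this is an $(M,L)$-system.

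**The functions.** A vector $v\in\mathbb R^{3j+3}$ specifies a quadratic form $Q_0$ on $\mathbb R^2$ and polynomials $Q_1,\dots,Q_j$, each equal to $Q_0$ plus an affine function. Add unused coordinates so that $D=d-1$. For $0\le i\le j$,
$$Q_i(p+g)+Q_i(p-g)=2Q_i(p)+2Q_0(g).\tag{3}$$
Set $f_{(i,p)}=1-2Q_i(p)$ for $(i,p)\in[j]\times G$. With $\Omega=[-2L,2L]\times[-6N,6N]$, the constraints $g_z\ge0$ are:

- (a) $Q_i(p)\ge0$ for $0\le i\le j$ and $p\in\Omega\cap\frac12\mathbb Z^2$;
- (b) $Q_0(g)-1\ge0$ for each $g\in\Omega\cap\mathbb Z^2$ that is not of the form $(x,ax)$ with $a\in[M]$.

**Basic tuples are exact.** For singletons, take $Q_0(p)=\|p\|^2$ and $Q_i(p)=\|p-p_i\|^2$. For parallel lines, take $Q_0=(y-ax)^2$ and $Q_i=(y-ax-b_i)^2$. Choose $B$ and $\Gamma$ to bound these finitely many witnesses and functions.

**Approximate labelings are reduced.** Let $\eta=1/(20L^2)$ and fix an approximate labeling with its witness. Positive points have $Q_i\le\eta$, and negative points have $Q_i\ge1-\eta$. Call $a\in[M]$ *active* if $Q_0(1,a)\le8\eta$.

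1. *Two distinct points $p,p'\in Z_i$ lie on a line of an active direction.* By (3) and (a),
$$Q_0(p-p')=2Q_i(p)+2Q_i(p')-4Q_i\bigl(\tfrac{p+p'}2\bigr)\le8\eta.$$
By (b), $p-p'=x(1,a)$ with $a\in[M]$ and $x$ a nonzero integer. So $a$ is active.

2. *At most one direction is active.* If $a\ne a'$ were both active, then
$$Q_0(0,a-a')=2Q_0(1,a)+2Q_0(1,a')-Q_0(2,a+a')\le33\eta<1-\eta,$$
contrary to (b).

3. *If $a$ is active and $p\in Z_i$, then $Z_i$ contains the line of direction $a$ through $p$.* Let $p+g\in G$ with $g=x(1,a)$. Then $|x|<L$ and $p-g\in\Omega$. By (3) and (a), $Q_i(p+g)\le3\eta+16L^2\eta<1-\eta$, so $p+g$ is positive.

If no direction is active, every $Z_i$ has at most one point. Otherwise, every $Z_i$ is empty or a line of the unique active direction.

Apply Lemma 5 with $T=1$ and $K$ sufficiently large, and then Lemma 4. We have $|\mathcal P|+|\mathcal Z|=O_j(L^{j+2})$. Taking the largest $L$ that $n$ permits gives average $\Omega_j(n^{j/(j+2)})$. Finally, $j+2\ge d/3$. ∎

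## Appendix E. Fixed Margin: Proofs of Theorem 7 and Corollary 8

### E.1 The Line System

**Fact (Ihara, 1981; Tsfasman, Vlăduţ and Zink, 1982).** *For each prime $\ell$, there are function fields over $\mathbb F_{\ell^2}$ whose genera $h$ tend to infinity, with consecutive ratios tending to $1$, and which have more than $(\ell-1)h$ rational places.*

Explicitly, take the modular curves $X_0(m)$ for primes $m\equiv11\pmod{12}$, $m\ne\ell$. Such a curve has genus $h=(m+1)/12$, at least $(\ell-1)h$ rational supersingular points, and two rational cusps. The statement on ratios follows from the prime number theorem for progressions.

Fix $j\ge1$ and a prime $\ell$ with $4(j+3)<\ell<8(j+3)$. Put $q=\ell^2$. In one of these function fields, choose a rational place $P_\infty$ and $N=(\ell-1)h$ others. Below, "place" means one of these $N$. Consider the Riemann–Roch spaces
$$A=\mathcal L(2hP_\infty),\qquad V=\mathcal L((j+1)hP_\infty),\qquad W=\mathcal L((j+3)hP_\infty).$$
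Their dimensions are $h+1$, $jh+1$ and $(j+2)h+1$. We have $1\in A$, and $W$ contains $A$, $V$ and all products of an element of $A$ with one of $V$. A nonzero element of $W$ vanishes at no more than $(j+3)h\le N/4$ places.

Let $G=A\times W$. For $a\in V$, the lines of direction $a$ are the cosets of
$$H_a=\{(x,ax):x\in A\}.$$
For $a\neq a'$ we have $H_a\cap H_{a'}=\{0\}$. So this is an $(M,L)$-system with
$$L=q^{h+1},\qquad M=q^{jh+1}\le L^j,\qquad|G|=q^{(j+3)h+2}.$$

### E.2 The Functions and Constraints

For $p\in G$, let $p(P)\in\mathbb F_q^2$ be its value at the place $P$. The vector $v$ has a coordinate $v_{i,P,\xi}$ for each $0\le i\le j$, each place $P$ and each $\xi\in\mathbb F_q^2$. Thus $D=(j+1)Nq^2=O_j(h)$. For a set $\Pi$ of places, put
$$s_i^\Pi(p)=N^{-1/2}\sum_{P\in\Pi}v_{i,P,p(P)}.$$
We omit $\Pi$ when it contains all the places. Each of these linear functions of $v$ has norm at most $1$. Set $f_{(i,p)}=(8s_i(p)-5)/3$ for $(i,p)\in[j]\times G$.

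Partition the places into $32$ groups of size at most $\lceil N/32\rceil$. For each group $\Pi$, each $0\le i\le j$ and all $p,p'\in G$, impose
$$s_i^\Pi(p)+s_i^\Pi(p')-s_0^\Pi(p-p')\le|\Pi|/N,\tag{C1}$$
$$s_i^\Pi(p')+s_0^\Pi(p-p')-s_i^\Pi(p)\le|\Pi|/N.\tag{C2}$$
Also impose
$$s_0(g)\le\tfrac14\quad\text{for }g\in G\setminus\textstyle\bigcup_aH_a,\tag{C3}$$
$$s_0(g)-s_0(g')\le\tfrac14\quad\text{for nonzero }g,g'\text{ in a common }H_a.\tag{C4}$$
Each function $g_z$ is a right side minus the corresponding left side, and repetitions are discarded. We may take $\Gamma=4$.

Constraints (C1) and (C2) depend only on the values of $p,p'$ on $\Pi$. The number of possibilities for these values is at most
$$q^{4\lceil N/32\rceil}\le q^{(j+3)h+4}.$$
There are at most $|G|+ML^2$ constraints of types (C3) and (C4). Hence $|\mathcal P|+|\mathcal Z|=O_j(q^{(j+3)h})$.

### E.3 Basic Tuples Are Exact

Write a basic tuple as $(p_1+H,\dots,p_j+H)$, where $H=\{0\}$ or $H=H_a$, and put $p_0=0$. Correspondingly, let $U_P=\{0\}$ or $U_P=\{(\xi,a(P)\xi):\xi\in\mathbb F_q\}$. Define
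$$v_{i,P,\cdot}=N^{-1/2}\,\mathbf 1_{p_i(P)+U_P}.$$
Then $\|v\|^2\le B:=(j+1)q$.

The value $s_i(p)$ is the fraction of places at which $(p-p_i)(P)\in U_P$. It equals $1$ if $p-p_i\in H$. Otherwise, write $p-p_i=(x,y)$. At all those places a fixed nonzero element of $W$ vanishes, namely $y-ax$ if $H=H_a$, and one of $x,y$ if $H=\{0\}$. Hence $0\le s_i(p)\le\frac14$. This gives the required values of $f_{(i,p)}$, as well as (C3) and (C4).

At each place, any two of the statements
$$p(P)\in p_i(P)+U_P,\qquad p'(P)\in p_i(P)+U_P,\qquad(p-p')(P)\in U_P$$
imply the third. Summing over $\Pi$ gives (C1) and (C2).

### E.4 Approximate Labelings Are Reduced

Let $\eta=1/1600$ and $\varepsilon=32\eta=1/50$. Fix an approximate labeling with its witness. Positive points have $s_i\ge1-\varepsilon$, and negative points have $s_i\le\frac14+\varepsilon$. After summing over the groups, (C1) and (C2) hold for the full sums with right side $1+\varepsilon$. Constraints (C3) and (C4) hold with right side $\frac14+\varepsilon$.

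Call $a\in V$ *active* if $s_0(g)\ge\frac34-4\varepsilon$ for every nonzero $g\in H_a$.

1. If $p,p'\in Z_i$ are distinct, then (C1) gives $s_0(p-p')\ge1-3\varepsilon$. By (C3), $p-p'$ lies in some $H_a$. By (C4), $a$ is active.
2. Suppose $a\ne a'$ are both active. Apply (C1) with $i=0$ to $(1,a)$ and $(1,a')$. It gives $s_0(0,a-a')\ge\frac12-9\varepsilon>\frac14+\varepsilon$, contrary to (C3).
3. Suppose $a$ is active, $p'\in Z_i$ and $0\ne g\in H_a$. Then (C2) gives $s_i(p'+g)\ge\frac34-6\varepsilon>\frac14+\varepsilon$, so $p'+g\in Z_i$.

As in Appendix D, these three statements show that the labeling is reduced.

### E.5 Choosing the Parameters

Apply Lemma 5 with $K=T=\lceil80\sqrt B\rceil$, so that $\Gamma B/(KT)\le\eta$. Since $B\le64(j+3)^3$,
$$6\Gamma K\le24\cdot641\,(j+3)^{3/2}\le\bigl(625(j+3)\bigr)^{3/2}.$$
Combining Lemmas 4 and 5, there is a constant $C_j$ with the following property. For every $\gamma\le(625(j+3))^{-3/2}$ and every $n\ge C_jq^{(j+3)h}$, some pool of $n$ points in general position, in dimension $O_j(h)$, satisfies
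$$\mathrm{ATC}(\mathcal C_\gamma(X))\ge\frac{q^{jh}}{2\cdot4^j}.\tag{4}$$

**Proof of Theorem 7.** Let $\rho=(\gamma_0/\gamma)^{2/3}\ge1$, and define $j\geq1$ by $j+3=\lfloor4\rho\rfloor$. Then $625(j+3)\le2500\rho=\gamma^{-2/3}$, so $\gamma$ is admissible. Given $n$, take the largest admissible genus $h$. Consecutive genera have ratio tending to $1$, so (4) gives
$$\mathrm{ATC}(\mathcal C_\gamma(X))\ge n^{1-3/(j+3)-o(1)}$$
in dimension $O_j(\log n)$. Finally, $j+3>\frac45\cdot4\rho$, and hence $3/(j+3)<15/(16\rho)<1/\rho$. ∎

**Proof of Corollary 8.** Take $j=1$ and the largest genus $h$ for which $D+1\le d$. Add unused coordinates to $v$ so that $D+1=d$. Then $h=\Omega(d)$, and (4) gives $2^{\Omega(d)}$. The upper bound is in Corollary 3. ∎
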